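# Local Sharp Minima of ℓ_p Penalty Functions Below p = 1/2: Finite Tests and Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** For $\frac12\le p\le1$, Meng and Yang determined from the problem data when the $\ell_p$ penalty function of a nonlinear program has an exact local sharp minimum. We settle the range $0<p<\frac12$ without constraint qualifications, assuming that the constraints have Taylor expansions with remainder $o(\|x-\bar x\|^{1/p})$. The primal condition is a finite list of polynomial systems in the derivatives of order at most $1/p$, and the dual condition is a rule with polynomial multipliers. A formula for the smallest penalty parameter is also obtained. For $p=1/k$ and fixed dimension $n$, the test uses arcs of ramification $O(k^{n-1})$, and this order is optimal. Under the same smoothness assumption, the second-order condition known for $p=\frac12$ is necessary and sufficient on all of $(\frac13,\frac12]$, but not at $\frac13$. For $C^\infty$ constraints, every local sharp minimum has a largest exact exponent. Its possible values, over all dimensions, are precisely $0$, $\frac12$, $1$ and the rationals in $(0,\frac13]$. For convex inequalities and affine equalities, the test reduces to one linear system.

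**Keywords:** local sharp minimum · lower order penalty function · subderivative · Puiseux series · smallest penalty parameter

**AMS Classification** 49J53 · 90C30 · 90C46 · 14P10

## 1 Introduction

A function $\psi$ has a local sharp minimum at $\bar x$ if $\psi(x)\ge\psi(\bar x)+\alpha\|x-\bar x\|$ for some $\alpha>0$ and all $x$ near $\bar x$; see Polyak [16]. We study this property for the problem

$$\text{(NLP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\mathbb R^n\mid g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in J)\},$$

where $I,J$ are disjoint finite sets and all functions are of class $C^2$. For $0\le p\le 1$, the $\ell_p$ penalty function is

$$f(x)+\mu S^p(x),\qquad S(x):=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|,$$

with $0^0:=0$. The case $p=1$ is surveyed in [4], and exponents $p<1$ are used for degenerate constraints [9].

Fix $\bar x\in C$. After a translation and the removal of inactive constraints, we assume throughout that $\bar x=0$ and $g_i(0)=0$ for all $i\in I$. We call $p$ *exact* if $f+\mu S^p$ has a local sharp minimum at $0$ for some $\mu>0$. The infimum of such $\mu$ is the smallest penalty parameter $\mathrm{SPP}(f,S^p,0)$. Let

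$$L_C:=\{w\mid\langle\nabla g_i(0),w\rangle\le0\ (i\in I),\ \langle\nabla h_j(0),w\rangle=0\ (j\in J)\}.$$

Meng and Yang [11, Theorems 2.2, 3.1 and 3.2] proved the following.

**(i)** The exponent $p$ is exact if and only if

$$\langle\nabla f(0),w\rangle>0\qquad\forall w\in\ker dS^p(0)\setminus\{0\},\tag{1}$$

where $dS^p(0)$ is the subderivative. In that case $\mathrm{SPP}(f,S^p,0)$ is the gauge of the regular subdifferential $\widehat\partial S^p(0)$, evaluated at $-\nabla f(0)$.

**(ii)** For $\frac12<p\le1$, the kernel in (1) is $L_C$.

**(iii)** The exponent $\frac12$ is exact if and only if, for each nonzero $w\in L_C$ with $\langle\nabla f(0),w\rangle\le0$, there is $\rho$ with $\rho_i\ge0$ $(i\in I)$ such that

$$\sum_{i\in I}\rho_i\nabla g_i(0)+\sum_{j\in J}\rho_j\nabla h_j(0)=0,\qquad \Big\langle w,\Big[\sum_{i\in I}\rho_i\nabla^2g_i(0)+\sum_{j\in J}\rho_j\nabla^2h_j(0)\Big]w\Big\rangle>0.\tag{2}$$

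For $0<p<\frac12$, condition (1) is made explicit in [11] only under Guignard-type constraint qualifications. The kernel also appears in the study of necessary optimality conditions [10]. Kruger, López, Yang and Zhu [8] later treated sharp minimizers of arbitrary order of $\ell_p$ penalty functions. Their conditions are phrased through Hölder subderivatives, which still have to be computed, and their converse concerns a single constraint.

This paper computes $dS^p(0)$ for every $0<p\le\frac12$ from the derivatives of the constraints, under the smoothness assumption (3) below. Theorem 2.2 gives the resulting primal and dual characterizations and the smallest penalty parameter. We then show that the problem changes character at $p=\frac13$.

- On $(\frac13,\frac12]$, condition (2) remains decisive (Theorem 3.1).
- Every rational number in $(0,\frac13]$ is the largest exact exponent of some problem with quadratic constraints (Theorem 3.2). Moreover, arcs whose ramification is exponential in $n$ cannot be avoided at $p=\frac13$ (Proposition 3.1).
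- For convex constraints, the kernel is a polyhedral cone given by an explicit recursion (Theorem 3.3).

Several ingredients have precedents. Effective curve selection lemmas are due to Jelonek and Kurdyka [6] and to Basu and Roy [2]. We need a more specialized version, whose bound has optimal order and equals $1$ at $p=\frac12$. It rests on a count of critical points of the kind used by Kollár [7] and by Nie and Ranestad [13]. Rationality of real Łojasiewicz exponents is classical [3]. Płoski [15] bounded the denominator of the exponent of a finite holomorphic germ in terms of its integer part, and Theorem 3.2(a) is a counterpart for real inequality systems. For the determination of unconstrained minima by Taylor polynomials, see [14]. Our treatment of convex constraints uses the flag of subspaces of Schulz [17], and a stepwise reduction in the spirit of the error bound results [18, 19].

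Section 2 contains the general characterizations, Section 3 their applications, and Section 4 some conclusions.

We end this section with notation. Write $G=(G_i)_{i\in I\cup J}$ for the vector of the $g_i$ and $h_j$, and put $\sigma(y):=\sum_{I}\max\{y_i,0\}+\sum_J|y_j|$. Thus $S=\sigma\circ G$, and $\sigma$ is a maximum of finitely many linear forms. For $r=1/p$, set

$$D_r(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{S(tw')}{t^r}=[dS^p(0)(w)]^r,\qquad K_r:=\ker D_r=\ker dS^p(0).$$

The set $K_r$ is a closed cone, and $K_r\subset\operatorname{dom}D_r\subset K_{r'}$ whenever $r'<r$. Let $k:=\lfloor r\rfloor$. Our smoothness assumption is that $G$ is $k$ times differentiable at $0$ and that its Taylor polynomial $P$ of degree $k$ satisfies

$$G(x)=P(x)+o(\|x\|^r).\tag{3}$$

This holds if $G$ is of class $C^{\lceil r\rceil}$, or of class $C^{k,\theta}$ with $\theta>r-k$. Under (3), $S$ may be replaced by $\sigma\circ P$ in the definition of $D_{r'}$ for all $r'\le r$.

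We denote by $\mathbb R((\tau))$ the field of formal Laurent series and by $\mathbb F:=\bigcup_e\mathbb R((\tau^{1/e}))$ the field of Puiseux series. A series is positive if its lowest coefficient is positive. The symbols $O(\tau^\alpha)$ and $o(\tau^\alpha)$ denote series of order $\ge\alpha$ and $>\alpha$, respectively. The field $\mathbb F$ is real closed, so first-order statements about $\mathbb R$ transfer to it [1].

## 2 Primal and Dual Characterizations for $0<p\le\frac12$

We start with a lemma on near-minimizers of bounded ramification. For $d\ge1$, define

$$A(n,d):=\max_{0\le j\le n-1}\binom{n-1}{j}d^{\,j}(d-1)^{n-1-j},$$

where now $0^0:=1$. Then $A(n,1)=1$, $A(2,d)=d$ and $A(n,d)\le(2d-1)^{n-1}$.

**Lemma 2.1** *Let $F_1,\dots,F_M$ be polynomials of degree at most $d$ in $n-1$ variables, with coefficients in $\mathbb R((\tau))$, and let $\Psi:=\max_lF_l$. Let $u^0\in\mathbb F^{n-1}$ with $\|u^0\|_\infty<1$ and $0<\gamma\in\mathbb F$ satisfy*

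$$\Psi(u)\ge\Psi(u^0)+\gamma\qquad\text{whenever }\|u\|_\infty=1.$$

*Then for each $0<\delta\in\mathbb F$ there are $e\le A(n,d)$ and $u\in\mathbb R((\tau^{1/e}))^{n-1}$ such that $\|u\|_\infty<1$ and $\Psi(u)\le\Psi(u^0)+\delta$.*

**Proof.** Put $\nu:=n-1$. The case $\nu=0$ is trivial. Let $F'_l(u):=F_l(u)+\xi_l+\langle v,u\rangle$, where $(\xi,v)$ is to be chosen. For distinct indices $l_0,\dots,l_j$ with $0\le j\le\nu$, consider the system

$$(F'_{l_i}-F'_{l_0})(u)=0\quad(1\le i\le j),\qquad\nabla F'_{l_0}(u)+\sum_{i=1}^j\lambda_i\nabla(F'_{l_i}-F'_{l_0})(u)=0\tag{4}$$

over the algebraically closed field $\mathbb F[\sqrt{-1}]$.

Its solution set is the fiber over $((\xi_{l_0}-\xi_{l_i})_i,-v)$ of a fixed polynomial map from affine $(\nu+j)$-space to itself. Such a map has finite, possibly empty, fibers outside a proper algebraic subset. Hence all the systems (4) have finitely many solutions when $(\xi,v)$ avoids the zeros of some nonzero polynomial. Choose such a point in $\tau^h\mathbb R^{M+\nu}$, with the integer $h$ so large that $|F'_l-F_l|\le\frac13\min\{\gamma,\delta\}$ on the box $\|u\|_\infty\le1$.

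By transfer, $\max_lF'_l$ has a minimizer $u^*$ on this box. It satisfies $\Psi(u^*)\le\Psi(u^0)+\frac23\min\{\gamma,\delta\}$, so $\|u^*\|_\infty<1$. By Fermat's rule and Carathéodory's theorem, again transferred, $0$ is a convex combination of the gradients of at most $\nu+1$ functions $F'_l$ active at $u^*$. Thus $(u^*,\lambda^*)$ solves one of the systems (4) for some $\lambda^*\in\mathbb F^j$.

This system consists of $j$ equations of bidegree at most $(d,0)$ and $\nu$ equations of bidegree at most $(d-1,1)$ in $(u,\lambda)$. By the multihomogeneous Bézout theorem [12], the number of its isolated solutions is at most the coefficient of $X^\nu Y^j$ in $(dX)^j((d-1)X+Y)^\nu$. This coefficient is $\binom\nu jd^j(d-1)^{\nu-j}\le A(n,d)$.

Let $e$ be least with $u^*\in\mathbb R((\tau^{1/e}))^\nu$. Take a multiple $E$ of $e$ such that $\lambda^*$ has entries in $\mathbb R((\tau^{1/E}))$. The substitutions $\tau^{1/E}\mapsto\zeta\tau^{1/E}$, $\zeta^E=1$, fix the coefficients of (4), so they carry solutions to solutions. They give $e$ distinct images of $u^*$. Hence $e\le A(n,d)$. $\square$

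For integers $1\le a\le N$, an *$(a,N)$-arc with direction $w$* is a polynomial curve

$$x(s)=s^aw+s^{a+1}z_{a+1}+\dots+s^Nz_N,\qquad w,z_l\in\mathbb R^n.$$

We call $a$ its ramification. Let $\pi_{i,l}$ be the coefficient of $s^l$ in $P_i(x(s))$. It is a polynomial in $(w,z)$ whose coefficients are given by the derivatives of $G_i$ at $0$. Consider the system

$$(\pi_{i,a},\dots,\pi_{i,N})\le_{\rm lex}0\quad(i\in I),\qquad(\pi_{j,a},\dots,\pi_{j,N})=0\quad(j\in J),\tag{5}$$

where $\le_{\rm lex}0$ means that the first nonzero entry, if there is one, is negative. System (5) says exactly that $\sigma(P(x(s)))=O(s^{N+1})$.

We also put

$$\Lambda(x):=\lim_{s\downarrow0}s^{-N}\sigma(P(x(s)))\in[0,+\infty].$$

This value is finite if and only if (5) holds with the last entries deleted. It then equals $\sum\max\{\pi_{i,N},0\}+\sum_{J}|\pi_{j,N}|$, where the first sum runs over those $i\in I$ whose earlier coefficients all vanish. In particular, $\Lambda(x)=0$ is equivalent to (5).

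Given $r=1/p\ge2$, set

$$d:=\lceil r\rceil-1,\qquad A:=A(n,d),\qquad\hat r:=\max_{1\le e\le A}\frac{\lfloor er\rfloor}{e}=\frac cb\ \text{ in lowest terms}.$$

Thus $k\le\hat r\le r$. The *test pairs* for $p$ are

$$(a,N)=(eb,ec),\qquad e=1,\dots,A,$$

and a *test arc* is an $(a,N)$-arc for a test pair. The test pairs depend only on $n$ and $p$, and not on the number of constraints. For $p=1/k$ they are $(e,ek)$ with $e\le A(n,k-1)$.

**Theorem 2.1** *Let $0<p\le\frac12$ and assume (3). Then:*

(a) *$D_{\hat r}(w)$ is the minimum of $\Lambda(x)$ over the test arcs $x$ with direction $w$.*

(b) *$K_r=K_{\hat r}$, and this cone is the set of directions of the test arcs that satisfy (5).*

(c) *If $\hat r<r$, then $dS^p(0)$ is the indicator function of $K_r$.*

**Proof.** (a) Taking $t=s^a$ shows that $D_{\hat r}(w)\le\Lambda(x)$ for every test arc with direction $w$. For $w=0$, equality holds for the zero arc. It remains to consider $w\ne0$ with $\kappa:=D_{\hat r}(w)<\infty$.

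Let the columns of $B$ be a basis of $w^\perp$. If $w'\to w$, we can write $tw'=t'(w+Bu)$ with $t'/t\to1$ and $u\to0$. Hence the origin lies in the closure of the semialgebraic set

$$\{(\tau,u,\eta)\mid\tau>0,\ \sigma(P(\tau^b(w+Bu)))\le(\kappa+\eta)\tau^c\}.$$

Apply the curve selection lemma [1] and expand the curve in powers of $\tau$. This gives $u^0\in\mathbb F^{n-1}$ with

$$u^0=o(1),\qquad\sigma(P(\tau^b(w+Bu^0)))\le(\kappa+o(1))\tau^c.\tag{6}$$

If $r$ is not an integer, put $\widetilde P(t,u):=P(t(w+Bu))$. If $r=k$, define $\widetilde P$ in the same way, except that the homogeneous part of $P$ of degree $k$ is evaluated at $tw$. In both cases $\widetilde P$ has degree at most $d$ in $u$, and it differs from $P(t(w+Bu))$ by $o(t^{\hat r})$ when $u=o(1)$.

The function

$$\Psi(u):=\max\{\tau^{-c}\sigma(\widetilde P(\tau^b,u))-\kappa,\ \|u\|_\infty\}$$

is a maximum of finitely many polynomials of degree at most $d$ over $\mathbb R((\tau))$. We have $\Psi(u^0)=o(1)$ by (6), and $\Psi\ge1$ on the boundary of the unit box. Lemma 2.1, with $\gamma=\frac12$ and $\delta=\tau$, gives $e\le A$ and $u\in\mathbb R((\tau^{1/e}))^{n-1}$ with $\Psi(u)=o(1)$. In particular, $u=o(1)$.

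Put $s:=\tau^{1/e}$. Then $x:=s^{eb}(w+Bu)$ is a power series in $s$ with leading term $s^{eb}w$, and $\sigma(P(x))\le(\kappa+o(1))s^{ec}$. Deleting the terms of degree greater than $ec$ changes $P(x)$ by $O(s^{ec+1})$. The result is a test arc with $\Lambda\le\kappa$.

(b) By (a) and the inclusion $K_r\subset K_{\hat r}$, it suffices to prove $K_{\hat r}\subset K_r$ when $\hat r<r$. In this case $r$ is not an integer, so $d=k$.

Let $0\ne w\in K_{\hat r}$, and take $u^0$ from (6) with $\kappa=0$. We now regard $u^0$ as a Puiseux series in $t=\tau^b$. For a real $\varepsilon\in(0,\frac12)$, let

$$\Psi(u):=\max\{\sigma(P(t(w+Bu))),\ \|u\|_\infty-\varepsilon\}.$$

Then $\Psi(u^0)=o(t^{\hat r})$, and $\Psi\ge\frac12$ on the boundary of the box. Apply Lemma 2.1 over $\mathbb R((t))$, with $\gamma=\frac14$ and $\delta=t^{k+1}$. We obtain $e\le A$ and a power series $u$ in $t^{1/e}$ such that

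$$\|u(0)\|_\infty\le\varepsilon,\qquad\sigma(P(t(w+Bu)))=o(t^{\hat r}).$$

The order of the last series is either $+\infty$ or a multiple of $1/e$ greater than $\hat r\ge\lfloor er\rfloor/e$. It therefore exceeds $r$. Truncating $t(w+Bu)$ after the power $t^{k+1}$ gives a real curve $x(t)=t(w+Bu(0))+o(t)$ with $S(x(t))=o(t^r)$. Thus $w+Bu(0)\in K_r$. Since $\varepsilon$ is arbitrary and $K_r$ is closed, $w\in K_r$.

(c) We have $\operatorname{dom}D_r\subset K_{\hat r}=K_r$. $\square$

The upper half of the coefficients of an arc enters (5) linearly. The next lemma replaces these coefficients by multipliers.

**Lemma 2.2** *Let $N\ge2a$ and $H:=\lfloor N/2\rfloor$, and let $y$ be an $(a,H)$-arc. Exactly one of the following holds.*

(a) *There are $z_{H+1},\dots,z_N$ such that $y(s)+\sum_{l=H+1}^Ns^lz_l$ satisfies (5).*

(b) *There are real polynomials $\rho_i(s)$, $i\in I\cup J$, of degree at most $N$, with $\rho_i(s)\ge0$ for $i\in I$ and small $s>0$, such that*

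$$\sum_{i\in I\cup J}\rho_i(s)\nabla P_i(y(s))=O(s^{N-H}),\qquad\sum_{i\in I\cup J}\rho_i(s)P_i(y(s))=s^N+O(s^{N+1}).\tag{7}$$

**Proof.** Write $P'$ for the Jacobian. Since $2H+2\ge N+1$, every vector $v$ of power series satisfies

$$P(y+s^{H+1}v)=P(y)+s^{H+1}P'(y)v+O(s^{N+1}).\tag{8}$$

Suppose that both (a) and (b) hold, and let $x$ be the arc in (a). By (7) and (8), $\langle\rho,P(x)\rangle=s^N+O(s^{N+1})$. But $\langle\rho,P(x)\rangle\le\|\rho\|_\infty\sigma(P(x))=O(s^{N+1})$, a contradiction.

To see that one of them holds, consider the following linear program in $(\theta,v)$ over the ordered field $\mathbb R((s))$: minimize $\theta$ subject to $\|v\|_\infty\le\theta$ and

$$P_i(y)+s^{H+1}\langle\nabla P_i(y),v\rangle\le\theta s^{N+1}\ \ (i\in I),\qquad|P_j(y)+s^{H+1}\langle\nabla P_j(y),v\rangle|\le\theta s^{N+1}\ \ (j\in J).$$

It is feasible and bounded below by $0$. Linear programming duality holds over every ordered field. So there are an optimal pair $(\theta,v)$ and a vector $\lambda$ with $\lambda_i\ge0$ $(i\in I)$ such that

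$$\langle\lambda,P(y)\rangle=\theta,\qquad s^{N+1}\|\lambda\|_1+s^{H+1}\|P'(y)^T\lambda\|_1\le1.$$

If $\theta=O(1)$, then $v$ is a vector of power series. By (8), a truncation of $y+s^{H+1}v$ gives (a).

Otherwise $\theta>0$ and $1/\theta=O(s)$. Then $\rho:=s^N\lambda/\theta$ satisfies $\rho=O(1)$, $P'(y)^T\rho=O(s^{N-H})$ and $\langle\rho,P(y)\rangle=s^N$. Truncating $\rho$ at degree $N$ preserves the sign conditions and gives (b). $\square$

We can now state the main result.

**Theorem 2.2** *Let $0<p\le\frac12$ and assume (3). The following statements are equivalent.*

(a) *The exponent $p$ is exact.*

(b) *For each test pair $(a,N)$, every solution $(w,z)$ of (5) with $\langle\nabla f(0),w\rangle\le0$ has $w=0$.*

(c) *For each test pair $(a,N)$ and each $(a,\lfloor N/2\rfloor)$-arc $y$ whose direction $w$ satisfies $w\ne0$ and $\langle\nabla f(0),w\rangle\le0$, there are multipliers as in Lemma 2.2(b).*

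*When they hold, $\mathrm{SPP}(f,S^p,0)=0$ if $\hat r<r$. If $\hat r=r$, then*

$$\mathrm{SPP}(f,S^p,0)=\max\{-\langle\nabla f(0),w\rangle\mid w\text{ is the direction of a test arc }x\text{ with }\Lambda(x)\le1\}.$$

**Proof.** The equivalence of (a) and (b) follows from (1) and Theorem 2.1(b). Test pairs satisfy $N=\hat ra\ge2a$, so Lemma 2.2 gives the equivalence of (b) and (c).

Assume (a). Since $\widehat\partial S^p(0)=\{v\mid\langle v,\cdot\rangle\le dS^p(0)\}$, the gauge formula in (i) reads

$$\mathrm{SPP}(f,S^p,0)=\sup\{-\langle\nabla f(0),w\rangle\mid D_r(w)\le1\}.\tag{9}$$

The set $\{w\mid D_r(w)\le1,\ \langle\nabla f(0),w\rangle\le0\}$ is closed and contains $0$. It is bounded, since otherwise a limit of normalized elements would violate (1). Hence the supremum is attained. The two formulas follow from parts (c) and (a) of Theorem 2.1, respectively. $\square$

**Remark 2.1** For $p=\frac12$, the only test pair is $(1,2)$. System (5) is then the description of the kernel in [11, Proposition 3.1(b)]. For $w\in L_C$, the constant term $\rho(0)$ of a multiplier in (7) satisfies (2).

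By (1) and (9), we also have the following fact, which is used below:

$$\text{if } 1/r'\text{ is exact and } r'<r,\text{ then }\mathrm{SPP}(f,S^{1/r},0)=0.\tag{10}$$

Indeed, $\operatorname{dom}D_r\subset K_{r'}$.

## 3 Applications

We first consider general constraints, on the two sides of $p=\frac13$, and then convex constraints.

### 3.1 General Constraints

#### 3.1.1 The case of $\frac13<p\le\frac12$

**Theorem 3.1** *Let $\frac13<p\le\frac12$ and assume (3), as is the case when the constraints have locally Lipschitz Hessians. Then $K_r=K_2$, and $p$ is exact if and only if the second-order condition in (iii) holds. In that case, $\mathrm{SPP}(f,S^p,0)=0$ if $p<\frac12$.*

**Proof.** For all $r\in[2,3)$, $P$ is the quadratic Taylor polynomial. Let $w\in K_2$. Theorem 2.1 with $r=2$ gives an arc $x(s)=sw+s^2z_2$ with $\sigma(P(x(s)))=O(s^3)$. By (3), $S(x(s))=o(s^r)$, so $w\in K_r$. Hence $K_r=K_2$. The rest follows from (1), (iii) and (10). $\square$

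**Remark 3.1** Let $n=1$ and $f=0$. For the constraint $x^3=0$, the exponent $\frac13$ is exact while (2) fails. So the interval in Theorem 3.1 is maximal. The constraint $|x|^r=0$ with $2<r<3$ shows in the same way that $o$ cannot be weakened to $O$ in (3).

#### 3.1.2 The case of $0<p\le\frac13$

Suppose that the constraints are $C^\infty$ and that $0$ is a local sharp minimum of $f$ on $C$. Then the exponent $0$ is exact, and every exponent smaller than an exact one is exact. We call

$$p^*:=\sup\{p\in[0,1]\mid p\text{ is exact}\}$$

the *critical exponent*.

**Theorem 3.2** *In this setting the following hold.*

(a) *The exact exponents form the closed interval $[0,p^*]$. If $0<p^*<1$, then $r^*:=1/p^*$ is rational, with denominator at most $A(n,\lfloor r^*\rfloor)$. For $0<p<p^*$, $\mathrm{SPP}(f,S^p,0)=0$.*

(b) *As the dimension and the problem vary, the values of $p^*$ form exactly the set*

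$$\{0,\tfrac12,1\}\cup\big(\mathbb Q\cap(0,\tfrac13]\big).$$

*Every nonzero value occurs with polynomial constraints of degree at most two.*

**Proof.** (a) If $p^*>\frac12$, then $1$ is exact by (ii). Let $0<p^*\le\frac12$. Choose $r>r^*$ so close to $r^*$ that $(r^*,r]$ contains no fraction with denominator at most $A(n,\lfloor r^*\rfloor)$. Then $d=\lfloor r^*\rfloor$ and $\hat r\le r^*$.

The exponent $1/r$ is exact, and $K_r=K_{\hat r}$ by Theorem 2.1. So $1/\hat r$ is exact, which forces $\hat r=r^*$. This proves the first two assertions. The third follows from (10).

(b) By (a), (ii) and Theorem 3.1, $p^*$ belongs to the stated set. For the converse we take $f=0$, so that $1/r$ is exact if and only if $K_r=\{0\}$. In one variable, the constraints $x=0$, $x^2=0$ and $e^{-1/x^2}=0$ give $p^*=1$, $\frac12$ and $0$. The last function is extended by $0$ at the origin.

Now write a given rational number $r^*\ge3$ as $2+\beta/\alpha$, with integers $\beta\ge\alpha\ge1$. Use the variables $(x_0,y_1,\dots,y_\beta)$ and the constraints

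$$-x_0\le y_j\le x_0\ \ (1\le j\le\beta),\qquad x_0y_{j+1}=y_1y_j\ \ (1\le j<\beta),\qquad y_\alpha=x_0^2,\qquad x_0y_\beta=0.$$

On the curve $x_0=t$, $y_j=t^{1+j/\alpha}$, we have $S=t^{r^*}$ for small $t>0$. Thus $K_r\ne\{0\}$ for $r<r^*$.

Suppose that $0\ne w\in K_{r^*}$. The linear inequalities force $w_0>0$. So there is a sequence with $x_0=t\downarrow0$, with $u_j:=y_j/t$ bounded, and with $S=o(t^{r^*})$. Dividing the equations by $t^2$ or $t$ gives

$$u_{j+1}-u_1u_j=o(t^{\beta/\alpha}),\qquad u_\alpha-t=o(t^{1+\beta/\alpha}),\qquad u_\beta=o(t^{\beta/\alpha}).$$

By induction, $u_j=u_1^j+o(t^{\beta/\alpha})$. Since $\beta\ge\alpha$, the second relation yields $u_1^\alpha=t+o(t)$. Hence $|u_1|^\beta\sim t^{\beta/\alpha}$, which contradicts the third relation.

Therefore $K_{r^*}=\{0\}$. In particular, $0$ is a local sharp minimum of $f$ on $C$, and $p^*=1/r^*$. $\square$

For fixed $n$, the ramification bound in Theorem 2.2 at $p=1/k$, and the denominator bound in Theorem 3.2(a) at $\lfloor r^*\rfloor=k$, are both $O(k^{n-1})$. Neither order can be lowered.

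**Proposition 3.1** *Let $n\ge2$, $k\ge3$ and $d=k-1$. There is a problem in $\mathbb R^n$, with polynomial constraints of degree at most $k$ and a local sharp minimum at $0$, such that:*

(a) *$1/p^*=k+d^{1-n}$, so that $1/k$ is not exact;*

(b) *if an $(a,ak)$-arc with nonzero direction satisfies (5), then $d^{n-1}$ divides $a$.*

**Proof.** Take $f=0$, the variables $(x_0,y_1,\dots,y_{n-1})$, and the constraints

$$x_0\ge0,\qquad y_1^d=x_0^{d+1},\qquad y_{j+1}^d=x_0^{d-1}y_j\ \ (1\le j\le n-2),\qquad x_0^dy_{n-1}=0.$$

Put $r^*:=k+d^{1-n}$. On the curve $x_0=t$, $y_j=t^{1+d^{-j}}$, we have $S=t^{r^*}$. So $K_r\ne\{0\}$ for $r<r^*$.

Consider any sequence tending to $0$ in a direction $w\ne0$, along which $S=o(\|x\|^k)$. The terms of degree $d$ show, successively, that all $y$-components of $w$ vanish. Hence $w_0>0$. With $t=x_0$ and $u_j=y_j/t$, we get

$$u_1^d=t+o(t),\qquad u_{j+1}^d=u_j+o(t).$$

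Since $d\ge2$, induction gives $|u_j|\sim t^{d^{-j}}$. Therefore

$$|y_{n-1}|\sim x_0^{1+d^{1-n}},\qquad S\ge x_0^d|y_{n-1}|\sim x_0^{r^*}.$$

The second estimate shows that $K_{r^*}=\{0\}$, which proves (a). On an arc as in (b), the first estimate shows that the polynomial $y_{n-1}(s)$ has order $a(1+d^{1-n})$. This must be an integer, which proves (b). $\square$

Thus a test of the form (5) for $p=\frac13$ must use ramification at least $2^{n-1}$. For $n=2$, the bound $A(2,k-1)=k-1$ in Theorem 2.2 is attained for every $k\ge3$.

### 3.2 Convex Constraints

In this subsection the $g_i$ are convex near $0$, the $h_j$ are affine, $0<p\le\frac12$, and (3) holds. The objective need not be convex.

Put $q_i(x):=g_i(x)-\langle\nabla g_i(0),x\rangle\ge0$. For $1\le m\le k$, define

$$W_{i,m}:=\{w\mid D^jg_i(0)[w,\dots,w]=0\ \text{ for }2\le j\le m\}=\{w\mid q_i(tw)=o(|t|^m)\text{ as }t\to0\}.$$

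By the convexity of $q_i$, these sets form a decreasing chain of subspaces, starting at $W_{i,1}=\mathbb R^n$. For $m\ge2$, the form $D^mg_i(0)[w,\dots,w]$ is nonnegative on $W_{i,m-1}$ and positive on $W_{i,m-1}\setminus W_{i,m}$. In particular, $W_{i,m}=W_{i,m-1}$ for odd $m\ge3$. By (3),

$$q_i(v)=O(\|v\|^{m+1})+o(\|v\|^r)\qquad(v\in W_{i,m}),\tag{11}$$

and the first term can be omitted when $m=k$.

**Lemma 3.1** *Let $0<\gamma\le r$. Suppose that, along a sequence $t\downarrow0$, we have $x=O(t)$ and $q_i(x)=o(t^\gamma)$. Then $\operatorname{dist}(x,W_{i,m})=o(t^{\gamma/m})$ for $1\le m\le k$.*

**Proof.** We drop the index $i$. Write $x=x^2+\dots+x^{k+1}$, with components $x^j\in V_j:=W_{j-1}\cap W_j^\perp$ for $j\le k$ and $x^{k+1}\in W_k$. There are $c_1,c_2>0$ such that $c_1\|v\|^j\le q(v)\le c_2\|v\|^j$ for small $v\in V_j$, $j\le k$.

Let $\delta:=\max_{j\le k}\|x^j\|^j$. Since $\operatorname{dist}(x,W_m)\le\sum_{j\le m}\|x^j\|$, it suffices to prove $\delta=o(t^\gamma)$.

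Suppose this fails. Along a subsequence, $t^\gamma=O(\delta)$ and $\|x^j\|^j/\delta\to\theta_j$ for each $j\le k$. Let $l$ be the least index with $\theta_l>0$. For fixed $\lambda\in(0,1/k]$, convexity gives

$$q(\lambda x^l)\le\frac1k\Big[q(k\lambda x)+\sum_{j\ne l}q(-k\lambda x^j)\Big].$$

Here $q(k\lambda x)\le q(x)=o(\delta)$. The terms with $j<l$ are $o(\delta)$ by the choice of $l$. The term with $j=k+1$ is $o(t^r)=o(\delta)$ by (11). Each remaining term is at most $c_2(k\lambda)^{l+1}\delta$.

Dividing by $\delta$ and passing to the limit gives $c_1\theta_l\lambda^l\le c_2(k\lambda)^{l+1}$. This is false for small $\lambda$. $\square$

We now define polyhedral cones $L_1\supset L_2\supset\dots\supset L_k$ recursively. Put $L_1:=L_C$. Let $\omega_i$ denote the first index $l$ such that $\langle\nabla g_i(0),\cdot\rangle$ vanishes identically on $L_l$, with $\omega_i:=k+1$ if there is none. For $2\le l\le k$, set

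$$M_l:=\bigcap_{i\in I:\ \omega_i<l}W_{i,\lfloor l/\omega_i\rfloor},\qquad L_l:=L_C\cap M_l.$$

The right-hand sides involve only $L_1,\dots,L_{l-1}$, and an empty intersection is $\mathbb R^n$.

**Theorem 3.3** *Under the assumptions of this subsection, $\ker dS^p(0)=L_k$, and the following statements are equivalent.*

(a) *The exponent $p$ is exact.*

(b) *The linear system $\langle\nabla f(0),w\rangle\le0$, $w\in L_C\cap M_k$ has only the solution $w=0$.*

(c) *The vectors $\nabla G_i(0)$, $i\in I\cup J$, together with $M_k^\perp$ span $\mathbb R^n$, and there is $\lambda$ with $\lambda_i>0$ for all $i\in I$ such that*

$$\nabla f(0)+\sum_{i\in I\cup J}\lambda_i\nabla G_i(0)\in M_k^\perp.$$

*When they hold, $\mathrm{SPP}(f,S^p,0)=0$ unless $1/p$ is an even integer. For $C^\infty$ constraints of this type, the possible critical exponents are exactly $0$, $1$ and $1/(2j)$, $j=1,2,\dots$.*

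**Proof.** We first show $K_r\subset L_k$. Let $x=tw'$ along a sequence with $t\downarrow0$, $w'\to w$ and $S(x)=o(t^r)$. We claim that

$$\operatorname{dist}(x,L_l)=o(t^{r/l})\qquad(1\le l\le k).\tag{12}$$

We use Hoffman's bound [5]: the distance to the solution set of a consistent linear system is at most a constant times the residual. For $l=1$, (12) follows from this bound and $\langle\nabla g_i(0),x\rangle\le g_i(x)\le S(x)$.

Assume (12) for the indices below $l$, and let $\omega_i<l$. The form $\langle\nabla g_i(0),\cdot\rangle$ vanishes on $L_{\omega_i}$, so

$$q_i(x)\le S(x)+|\langle\nabla g_i(0),x\rangle|=o(t^{r/\omega_i}).$$

Lemma 3.1 with $m=\lfloor l/\omega_i\rfloor$ gives $\operatorname{dist}(x,W_{i,m})=o(t^{r/l})$, because $m\omega_i\le l$. Hoffman's bound now yields (12) for $l$. Taking $l=k\le r$, we obtain $w\in L_k$.

Conversely, choose any $v_l$ in the relative interior of $L_l$, for $1\le l\le k$. Then $\langle\nabla g_i(0),v_l\rangle\le0$, with strict inequality when $l<\omega_i$. Put

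$$\theta:=\frac{\log r}{\log(k+1)}\in(0,1),\qquad\varphi(j):=rj^{-\theta},\qquad x(t):=\sum_{l=1}^kt^{\varphi(l+1)}v_l.$$

The function $\varphi$ is decreasing, with $\varphi(1)=r$ and $\varphi(k+1)=1$. Thus $x(t)=tv_k+o(t)$. Also $h_j(x(t))=0$ for all $j\in J$.

Fix $i\in I$ and write $\omega=\omega_i$. Given $l$, let $m:=\max\{2,\lfloor l/\omega\rfloor+1\}$. Then $v_l\in W_{i,m-1}$ and $m\omega\ge l+1$, so

$$m\varphi(l+1)\ge m\varphi(m\omega)=m^{1-\theta}\varphi(\omega)>\varphi(\omega).$$

Since also $r\ge\varphi(\omega)$, estimate (11) and convexity give

$$q_i(x(t))\le\frac1k\sum_{l=1}^kq_i\big(kt^{\varphi(l+1)}v_l\big)=o(t^{\varphi(\omega)}).$$

If $\omega=1$, then $g_i(x(t))\le q_i(x(t))=o(t^r)$. If $\omega\ge2$, then for small $t$,

$$g_i(x(t))\le t^{\varphi(\omega)}\langle\nabla g_i(0),v_{\omega-1}\rangle+o(t^{\varphi(\omega)})<0.$$

Hence $S(x(t))=o(t^r)$ and $v_k\in K_r$. As $K_r$ is closed, $L_k\subset K_r$.

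By (1), statements (a) and (b) are equivalent. Statement (b) says that $-\nabla f(0)$ is an interior point of the polar cone of $L_k$. By the Farkas lemma, this polar is

$$\Big\{\sum_{i\in I\cup J}\lambda_i\nabla G_i(0)\ \Big|\ \lambda_i\ge0\ (i\in I)\Big\}+M_k^\perp.$$

It has nonempty interior exactly under the spanning condition in (c). Its relative interior is obtained by requiring $\lambda_i>0$ for all $i\in I$. So (b) and (c) are equivalent.

Finally, we show by induction that $L_l=L_{l-1}$ for odd $l\ge3$. By the induction hypothesis, each $\omega_i<l$ is either $1$ or even. If $\omega_i=1$, then $W_{i,l}=W_{i,l-1}$. If $\omega_i$ is even, then $\lfloor l/\omega_i\rfloor=\lfloor(l-1)/\omega_i\rfloor$, and when $\omega_i=l-1$ the corresponding subspace is $\mathbb R^n$. Hence $M_l=M_{l-1}$.

It follows that $K_r=K_{2\lfloor r/2\rfloor}$. Together with (10) and Theorem 3.2(a), this gives the assertion on $\mathrm{SPP}$ and the restriction on $p^*$. For $n=1$ and $f=0$, the listed values are attained by the constraints $e^{-1/x^2}\le0$, $x=0$ and $x^{2j}\le0$, respectively. $\square$

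## 4 Conclusions

Under the Taylor assumption (3), exact local sharp minima of the $\ell_p$ penalty function have finite primal and dual characterizations for every $0<p\le\frac12$, with no constraint qualification. Together with [11], this covers all $p\in(0,1]$. First derivatives decide exactness on $(\frac12,1]$, and second derivatives decide it on $(\frac13,\frac12]$. Below this range, every rational exponent is critical for some problem, and arcs of exponentially large ramification are needed in general. For convex constraints, one linear system suffices.

The ramification bound at $p=1/k$ is exact for $n=2$ and has optimal order in $k$ for each fixed $n$. For $n\ge3$, we have not determined the best bound between $(k-1)^{n-1}$ and $A(n,k-1)$.
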